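# Coverage at a Single Equilibrium Suffices to Learn the Value of a Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-sum Markov game can be solved offline from data that cover the unilateral deviations from one Nash equilibrium. Known guarantees for online self-play in large games instead need structure at every strategy the learner might try. We ask what an online learner gains from the mere existence of a distribution that covers one equilibrium's deviations, a property we call *equilibrium coverability*.

The property determines how hard it is to learn the value of the game. With coverability $C$ and a realizable model class $\mathcal M$, self-play estimates the value to accuracy $\varepsilon$ in $O(H^2C\log|\mathcal M|/\varepsilon^2)$ episodes, however complex the rest of the game is. It also finds a strategy that secures this value against every opponent of coverability at most $C$.

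Finding an unexploitable strategy can still take $2^{\Omega(H)}$ episodes. So can estimating the value when a Bellman-complete value class replaces the model class. If every subgame has equilibrium coverability at most $C$, the sample complexity of unexploitable play with binary actions is $2^{\Theta(\sqrt{H\log C})}$.

## 1 Introduction

Self-play is routinely applied to games whose positions cannot be enumerated. In such games, accurate play by either side may keep the game within a narrow set of positions, while two inaccurate players can wander almost anywhere. The two main settings for learning in zero-sum Markov games treat this possibility very differently.

- In *offline learning*, it suffices that the data cover what one player can reach while the other follows a fixed equilibrium strategy. This condition is called *unilateral concentrability* (Cui and Du, 2022; Zhong et al., 2022; Zhang et al., 2023).
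- In *online self-play*, guarantees for large games bound a complexity measure over all strategy pairs the algorithm might execute (Jin et al., 2022; Huang et al., 2022; Xiong et al., 2022; Qiu et al., 2023), or separately for every fixed opponent (Wang et al., 2023).

For a single agent, Xie et al. (2023) connected the offline and online settings. If some distribution covers all policies, a property they call *coverability*, then an online learner can explore efficiently without access to that distribution. They also noted that the analogous condition for the optimal policy alone is vacuous, and suggested that useful conditions must be more uniform.

Unilateral concentrability lies between these two cases. It is anchored at the unknown solution, but a distribution satisfying it need not exist. This raises our question:

> *If the deviations from one equilibrium can be covered, what can be learned by self-play without knowing the equilibrium or the covering distribution?*

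There is reason for doubt. The hypothesis concerns only two strategies, and the learner does not know either of them. Against the strategies it actually plays, even finding a best response may take exponentially many episodes.

### 1.1 Our Results

The *equilibrium coverability* $C_{\mathsf{eq}}$ of a game is, up to a factor of two, the best unilateral concentrability attainable by any data distribution. Our main results are the following.

1. **The value is learnable (Section 3).** Given a realizable model class $\mathcal M$ and $C\ge C_{\mathsf{eq}}$, self-play estimates the value in $O(H^2C\log|\mathcal M|/\varepsilon^2)$ episodes. It also finds a strategy that nearly secures the value against all opponents of coverability at most $C$, including an optimal one. The product $C\log|\mathcal M|/\varepsilon^2$ is necessary up to a factor of $\log C$.
2. **Stronger guarantees fail (Section 4).** Even when $C_{\mathsf{eq}}=O(1)$, finding an unexploitable strategy can require $2^{\Omega(H)}$ episodes. The same holds for estimating the value from a Bellman-complete value class, in contrast with the single-agent case.

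We also give two secondary results.

1. Optimistic self-play with an exploiter can need exponentially many episodes to learn the value when $C_{\mathsf{eq}}\le3$ (Section 3.1).
2. If every subgame has equilibrium coverability at most $C$, unexploitable play with binary actions has sample complexity $2^{\Theta(\sqrt{H\log C})}$ (Section 5).

All results are statistical. We make no claim of computational efficiency.

**Notation.** We write $[n]=\{1,\dots,n\}$. For distributions $P,Q$ on a finite set, $\mathsf{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathsf h^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2=1-\sum\sqrt{PQ}$. Recall that $\mathsf{TV}^2\le2\mathsf h^2$.

## 2 Background: Markov Games, Coverage, and Equilibrium Coverability

**Markov games.** A game $M$ has horizon $H$, a finite but arbitrarily large state space, an initial state $x_1$, and finite action sets that may depend on the state. At layer $h$, the players Max and Min simultaneously choose $a_h$ and $b_h$. Writing $z_h=(x_h,a_h,b_h)$, the game draws $(r_h,x_{h+1})\sim P^M_h(\cdot\mid z_h)$. Rewards take finitely many nonnegative values, and the total reward from any state and layer onward is at most $1$. A game is *turn-based* if at each state some player has only one action.

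Strategies $\pi$ for Max and $\nu$ for Min may be randomized and history-dependent. By Kuhn's theorem, a mixture of strategies is again a strategy. We write $\mathbb P^{M,\pi,\nu}$ for the law of the trajectory, $d_h^{M,\pi,\nu}$ for the law of $z_h$, and $J^M(\pi,\nu)$ for the expected total reward. The value is $V^M=\max_\pi\min_\nu J^M(\pi,\nu)$. An equilibrium consists of a maximin strategy and a minimax strategy. We call $\pi$ *$\varepsilon$-unexploitable* if $\min_\nu J^M(\pi,\nu)\ge V^M-\varepsilon$.

The trajectory law factors as
$$\mathbb P^{M,\pi,\nu}(\tau)=\sigma^{\pi,\nu}(\tau)\,L^M(\tau),\qquad L^M(\tau)=\prod_{h=1}^H P_h^M(r_h,x_{h+1}\mid z_h),\tag{1}$$
where $\sigma^{\pi,\nu}(\tau)$ is the product of the action probabilities.

### 2.1 Online Self-Play

In each of $T$ episodes, the learner chooses strategies for both players, runs them in an unknown game $M^\star$, and observes the trajectory. A superscript $\star$ on a game-dependent quantity refers to $M^\star$. Except in Theorem 2, we assume the following.

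**Assumption 1 (Realizability).** The learner knows a finite class $\mathcal M$ of games, with common states and actions, that contains $M^\star$.

### 2.2 Offline Learning and Unilateral Concentrability

An offline learner receives transitions from triples $z_h\sim\mu_h$. Pessimistic algorithms find an approximate equilibrium at a cost polynomial in the following quantity and in the size of their representation (Cui and Du, 2022; Zhang et al., 2023).

**Definition 1 (Unilateral concentrability).** With the minimum taken over equilibria $(\pi^\star,\nu^\star)$,
$$C_{\mathsf{uni}}(\mu)=\min_{(\pi^\star,\nu^\star)}\ \sup_{h,z,\pi,\nu}\ \frac{\max\{d_h^{\star,\pi^\star,\nu}(z),\,d_h^{\star,\pi,\nu^\star}(z)\}}{\mu_h(z)}.$$

### 2.3 The Equilibrium Coverability Coefficient

For any family $\mathcal D$ of distributions, $\inf_\mu\sup_{d\in\mathcal D}\|d/\mu\|_\infty=\sum_z\sup_{d\in\mathcal D}d(z)$, with the infimum attained by $\mu\propto\sup_d d$ (Xie et al., 2023). We use the second form.

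**Definition 2 (Equilibrium coverability).** The coverability of a strategy in $M$ is
$$\mathsf{Cov}^M(\pi)=\max_h\sum_z\sup_\nu d_h^{M,\pi,\nu}(z),\qquad \mathsf{Cov}^M(\nu)=\max_h\sum_z\sup_\pi d_h^{M,\pi,\nu}(z).$$
The coefficient $C_{\mathsf{eq}}(M)$ is the minimum of $\max\{\mathsf{Cov}^M(\pi),\mathsf{Cov}^M(\nu)\}$ over equilibria $(\pi,\nu)$ of $M$.

A strategy has small coverability when it leaves the opponent little room to steer the game. The identity above gives $C_{\mathsf{eq}}\le\inf_\mu C_{\mathsf{uni}}(\mu)\le2C_{\mathsf{eq}}$. If Min never has a choice, $C_{\mathsf{eq}}$ is the all-policy coverability of the resulting MDP. All minima over strategies in this paper are attained, by compactness and continuity.

## 3 Equilibrium Coverability Implies Sample-Efficient Value Estimation

We state the algorithm and its guarantee in Section 3.1, prove the guarantee in Section 3.2, and apply it to rich observations in Section 3.3.

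### 3.1 Main Result

**Algorithm.** The algorithm keeps two distributions over models. The first favors models of high value and supplies Max's strategy. The second favors models in which Max's strategies can be exploited and supplies Min's. Both use the optimistically tilted weights of Zhang (2022) and Agarwal and Zhang (2022).

Two choices adapt this scheme to our setting. Min responds to Max's *mixture* without seeing the sampled strategy. Min also uses only strategies that have small coverability in the model she has sampled.

> **Algorithm 1: Self-play against the mixture**
>
> **Input:** a class $\mathcal M$, a parameter $C$, and a step size $\eta$.
>
> Discard all $M$ with $C_{\mathsf{eq}}(M)>C$. For each remaining $M$, fix a maximin strategy $\pi_M$ with $\mathsf{Cov}^M(\pi_M)\le C$.
>
> For $t=1,\dots,T$:
> 1. Set $p_t(M)\propto\prod_{s<t}e^{\eta V^M}\sqrt{L^M(\tau_s)}$. Let $\bar\pi_t$ be the mixture of $\pi_M$ over $M\sim p_t$.
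> 2. For each remaining model $N$, set $u_t(N)=\min\{J^N(\bar\pi_t,\nu):\mathsf{Cov}^N(\nu)\le C\}$, and let $\nu_{t,N}$ be a minimizer.
> 3. Set $q_t(N)\propto\prod_{s<t}e^{-\eta u_s(N)}\sqrt{L^N(\tau_s)}$.
> 4. Draw $M\sim p_t$ and $N\sim q_t$ independently. Play $(\pi_M,\nu_{t,N})$ and observe $\tau_t$.
>
> **Output:** $\hat v=\frac1T\sum_t\mathbb E_{M\sim p_t}V^M$ and the uniform mixture $\hat\pi$ of $\bar\pi_1,\dots,\bar\pi_T$.

**Theorem 1 (Equilibrium coverability suffices for the value).** *Suppose Assumption 1 holds and $C\ge C_{\mathsf{eq}}(M^\star)$. Let $\delta\in(0,1)$, $\iota=\log(2|\mathcal M|/\delta)$ and $\eta=\frac1{5H}\sqrt{\iota/(CT)}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\hat v-V^\star|\le25H\sqrt{C\iota/T}\qquad\text{and}\qquad\sum_{t=1}^T\Big(V^\star-\min_{\nu:\,\mathsf{Cov}^\star(\nu)\le C}J^\star(\bar\pi_t,\nu)\Big)\le15H\sqrt{CT\iota}.$$

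Since $J^\star$ is linear in mixtures, averaging over $t$ gives a guarantee for $\hat\pi$.

**Corollary 1.** *If $T\ge625H^2C\iota/\varepsilon^2$, then with probability at least $1-\delta$ we have $|\hat v-V^\star|\le\varepsilon$, and $J^\star(\hat\pi,\nu)\ge V^\star-\varepsilon$ for every $\nu$ with $\mathsf{Cov}^\star(\nu)\le C$.*

We note three features of the result.

- The rate has the same form as the single-agent bound of Xie et al. (2023), although only two strategies are assumed to have small coverability.
- The opponents in Corollary 1 are defined by the true game and need not come from any given strategy class. They include a minimax strategy, and increasing $C$ admits more of them.
- The value can be estimated without knowing $C_{\mathsf{eq}}$. Split the episodes evenly among runs with $C=1,2,4,\dots,2^{\lceil\log_2T\rceil}$, and form the interval that Theorem 1 gives for each run. (A run whose weights vanish returns an arbitrary estimate.) Intersect the intervals in decreasing order of $C$, stopping before the intersection becomes empty. With high probability, all runs with $C\ge C_{\mathsf{eq}}$ produce intervals containing $V^\star$. Any point of the intersection therefore has error $\widetilde O(H\sqrt{C_{\mathsf{eq}}\iota/T})$.

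The next two results are proved in Appendix A. The first shows that, for constant horizon, the rate is optimal up to a factor of $\log C$.

**Proposition 1.** *For integers $2\le n\le C$ and $\varepsilon\le0.1$, there is a class of games with $H=2$, $C_{\mathsf{eq}}\le C$ and $\log|\mathcal M|=n\log(C+1)$ on which estimating the value to accuracy $\varepsilon$ with probability $0.9$ requires $nC/(400\varepsilon^2)$ episodes.*

The second explains why Min responds to the mixture. Consider the model-based form of *optimism with an exploiter* (Jin et al., 2022). Among the models consistent with the data, it picks one of largest value and plays a maximin strategy $\pi$ of that model. Min's strategy is obtained by minimizing $J^N(\pi,\nu)$ over $\nu$ and consistent $N$.

**Proposition 2.** *There is a class of $2^{H+1}$ deterministic games with $C_{\mathsf{eq}}\le3$ and values in $\{1/3,2/3\}$ on which optimism with an exploiter needs, in the worst case, at least $2^{H-1}$ episodes in expectation to rule out either value.*

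### 3.2 Proof of Theorem 1: Why Is One Equilibrium Enough?

Suppose $M$ claims that $\pi$ secures a high payoff, while $N$ claims that $\nu$ holds Max to a low one. Playing $\pi$ against $\nu$ must expose an error in one of the two models. We want such an episode to count against many models at once.

If $\nu$ confined Max to a small region, the errors of all the different models $M$ would occur in that region and could be tested together. The same holds for $\pi$ and the models $N$. The obstacle is that $\nu$ confines Max only *according to $N$*, and $N$ is usually wrong. We handle this by following the play only for as long as $M$, $N$ and the true game all agree.

**Preliminaries.** We use two standard inequalities (cf. Russo and Van Roy, 2016; Foster et al., 2021).

**Lemma 1.** *Let $(e,\psi)$ be a random pair of nonnegative functions on a finite set. Suppose $e\le m$ almost surely and $\mathbb E e\le\lambda$, for deterministic functions $m,\lambda$ with $\sum_zm(z)\le C$. Then*
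$$\mathbb E\sum_ze(z)\psi(z)\le\Big(C\sum_z\lambda(z)\,\mathbb E\psi(z)^2\Big)^{1/2}.$$

**Proof.** For each $z$, we have $\mathbb E[e\psi]\le\sqrt{\mathbb Ee^2\,\mathbb E\psi^2}\le\sqrt{m\lambda\,\mathbb E\psi^2}$. Sum over $z$ and apply Cauchy–Schwarz. ∎

**Lemma 2.** *For joint laws $P,Q$ of $(X,Y)$, we have $\mathbb E_{X\sim P}\,\mathsf h^2(P_{Y|X},Q_{Y|X})\le4\mathsf h^2(P,Q)$.*

**Proof.** By the triangle inequality and data processing,
$$\big\|\sqrt{P_X}\big(\sqrt{P_{Y|X}}-\sqrt{Q_{Y|X}}\big)\big\|_2\le\|\sqrt P-\sqrt Q\|_2+\|\sqrt{Q_X}-\sqrt{P_X}\|_2\le2\|\sqrt P-\sqrt Q\|_2.\qquad∎$$

**Each model confines the other's errors.** The following lemma is the main step. It assumes nothing about coverability in the true game.

**Lemma 3 (Mutual confinement).** *Let $(M,\pi)\sim p$ and $(N,\nu)\sim q$ be independent, with $\mathsf{Cov}^M(\pi)\le C$ and $\mathsf{Cov}^N(\nu)\le C$ almost surely. Let $\bar\pi,\bar\nu$ be the two mixtures, and set $D(M)=\mathsf h^2(\mathbb P^{M,\bar\pi,\bar\nu},\mathbb P^{\star,\bar\pi,\bar\nu})$. Then*
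$$\mathbb E\,|J^M(\pi,\nu)-J^N(\pi,\nu)|\le H\sqrt{8C}\,\Big(\sqrt{\mathbb E_pD(M)}+\sqrt{\mathbb E_qD(N)}\Big).$$

**Proof.** Fix $(M,\pi,N,\nu)$. Run $(\pi,\nu)$ under the substochastic kernels
$$K_h=\min\{P_h^M,P_h^N,P_h^\star\},$$
killing the trajectory with the missing probability. Let $e_h(z)$ be the probability of surviving to layer $h$ with $z_h=z$. Comparing trajectories term by term gives
$$e_h\le d_h^{M,\pi,\nu},\qquad e_h\le d_h^{N,\pi,\nu},\qquad e_h\le d_h^{\star,\pi,\nu}.\tag{2}$$

Let $\Delta_h^M(z)=\mathsf{TV}(P_h^M(\cdot\mid z),P_h^\star(\cdot\mid z))$. Since $P_h^\star-K_h\le(P_h^\star-P_h^M)_++(P_h^\star-P_h^N)_+$, the probability of being killed at $z$ is at most $\Delta^M_h(z)+\Delta_h^N(z)$.

The surviving trajectories form a common submeasure of $\mathbb P^{M,\pi,\nu}$ and $\mathbb P^{N,\pi,\nu}$. The total variation distance between these laws is therefore at most the killed mass. Returns lie in $[0,1]$, so
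$$|J^M(\pi,\nu)-J^N(\pi,\nu)|\le\sum_{h=1}^H\sum_ze_h(z)\big(\Delta^M_h(z)+\Delta_h^N(z)\big).\tag{3}$$

We bound the errors of $M$ using coverability in $N$. Fix $h$ and condition on $(N,\nu)$. By independence, $(M,\pi)$ still has law $p$. The second inequality in (2) gives $e_h\le m:=\sup_{\pi'}d_h^{N,\pi',\nu}$, and $m$ has total mass at most $C$. The third gives $\mathbb E_pe_h\le d_h^{\star,\bar\pi,\nu}$. Lemma 1 then yields
$$\mathbb E_p\sum_ze_h(z)\Delta_h^M(z)\le\Big(C\,\mathbb E_p\sum_zd_h^{\star,\bar\pi,\nu}(z)\,\Delta_h^M(z)^2\Big)^{1/2}.$$
Averaging over $(N,\nu)$ and applying Jensen's inequality replaces $\nu$ by $\bar\nu$ on the right.

Next apply Lemma 2 with $X=z_h$ and $Y=(r_h,x_{h+1})$. Together with $\mathsf{TV}^2\le2\mathsf h^2$ and data processing, it gives $\sum_zd_h^{\star,\bar\pi,\bar\nu}(z)\Delta_h^M(z)^2\le8D(M)$. Hence
$$\mathbb E\sum_ze_h(z)\Delta_h^M(z)\le\sqrt{8C\,\mathbb E_pD(M)}.$$

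The errors of $N$ are bounded in the same way, by conditioning on $(M,\pi)$ and using the first inequality in (2). Substituting both bounds into (3) proves the lemma. ∎

**Bounding the estimation error.** Let $\bar\nu_t$ be the mixture of $\nu_{t,N}$ over $N\sim q_t$. Let $D_t$ be the function $D$ of Lemma 3 for $(\bar\pi_t,\bar\nu_t)$. Given $\tau_1,\dots,\tau_{t-1}$, the trajectory $\tau_t$ has law $\mathbb P^{\star,\bar\pi_t,\bar\nu_t}$. The model $M^\star$ is not discarded, since $C\ge C_{\mathsf{eq}}(M^\star)$.

**Lemma 4.** *Let $\eta\le1$. Let $g_t$ be $[-1,1]$-valued functions on the remaining models, determined by $\tau_1,\dots,\tau_{t-1}$, with $g_t(M^\star)=0$. Set $w_t(M)\propto\prod_{s<t}e^{\eta g_s(M)}\sqrt{L^M(\tau_s)}$. With probability at least $1-\delta/2$,*
$$\sum_{t=1}^T\mathbb E_{M\sim w_t}\big[e^{-1}D_t(M)-\eta g_t(M)\big]\le\iota+\eta^2T.$$

**Proof.** Let $Z_t=\sum_M\prod_{s\le t}e^{\eta g_s(M)}\sqrt{L^M(\tau_s)/L^\star(\tau_s)}$. Then $Z_0\le|\mathcal M|$, and the term for $M^\star$ gives $Z_T\ge1$. By (1), the conditional mean of $Z_t/Z_{t-1}$ is
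$$m_t=\mathbb E_{w_t}\big[e^{\eta g_t}(1-D_t)\big]>0.$$
Thus $Z_t/\prod_{s\le t}m_s$ is a nonnegative martingale. Markov's inequality gives $-\sum_t\log m_t\le\iota$ with probability at least $1-\delta/2$. Finally, $e^{-1}\le e^x\le1+x+x^2$ for $|x|\le1$, so
$$-\log m_t\ge1-m_t\ge e^{-1}\mathbb E_{w_t}D_t-\eta\,\mathbb E_{w_t}g_t-\eta^2.\qquad∎$$

**Concluding the proof.** Set $\xi=H\sqrt{C\iota/T}$, so that $\eta\le\xi/5$. The theorem is trivial if $\eta>1$, so assume $\eta\le1$. Define
$$D_p=\tfrac1T\sum_t\mathbb E_{p_t}D_t,\quad D_q=\tfrac1T\sum_t\mathbb E_{q_t}D_t,\quad\hat u=\tfrac1T\sum_t\mathbb E_{q_t}u_t,\quad u^\star=\tfrac1T\sum_tu_t(M^\star).$$
Let $\rho=\iota/(\eta T)+\eta\le5.2\xi$ and $\kappa=8e\eta H^2C\le4.4\xi$.

Apply Lemma 4 to $p_t$ with $g_t(M)=V^M-V^\star$, and to $q_t$ with $g_t(N)=u_t(M^\star)-u_t(N)$. With probability at least $1-\delta$,
$$V^\star-\hat v+\frac{D_p}{e\eta}\le\rho,\qquad\hat u-u^\star+\frac{D_q}{e\eta}\le\rho.\tag{4}$$

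Since $\pi_M$ is maximin in $M$, we have $V^M\le J^M(\pi_M,\nu_{t,N})$. By definition, $u_t(N)=\mathbb E_{M\sim p_t}J^N(\pi_M,\nu_{t,N})$. Lemma 3, Jensen's inequality and AM–GM therefore give
$$\hat v-\hat u\le H\sqrt{8C}\big(\sqrt{D_p}+\sqrt{D_q}\big)\le\frac{D_p+D_q}{2e\eta}+\kappa.\tag{5}$$
Adding (4) and (5),
$$V^\star-u^\star+\frac{D_p+D_q}{2e\eta}\le2\rho+\kappa\le15\xi.\tag{6}$$
This proves the second claim of the theorem.

For the first claim, (4) gives $\hat v\ge V^\star-\rho$. The true game has a minimax strategy of coverability at most $C$, so $u^\star\le V^\star$. Then (6) implies $D_p/(2e\eta)\le2\rho+\kappa$. Combining (5) with the second part of (4),
$$\hat v\le u^\star+\rho+\kappa+\frac{D_p}{2e\eta}\le V^\star+3\rho+2\kappa\le V^\star+25\xi.\qquad∎$$

### 3.3 Forcing Strategies: Application to Rich Observations and Exogenous Noise

Consider a latent game with arbitrarily many states and with at most $A$ and $B$ actions for the two players. Suppose it has a Markov equilibrium in which each strategy is *$S$-forcing*: at every layer, at most $S$ latent states are reachable against it.

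Add a finite exogenous Markov chain $\omega_h$ that evolves independently of the game. The players observe only $x_h\sim O_h(\cdot\mid s_h,\omega_h)$, where $s_h$ is the latent state and distinct pairs $(s,\omega)$ have disjoint emission supports.

**Corollary 2.** *Under Assumption 1, the value of the observed game can be estimated to accuracy $\varepsilon$, with probability $1-\delta$, in $O(H^2SAB\,\iota/\varepsilon^2)$ episodes.*

**Proof.** Against a latent Markov strategy, the exogenous chain and the emissions give the opponent only extra randomness. The latent equilibrium therefore remains an equilibrium. Against either of its strategies, an observation $x$ emitted by $(s,\omega)$ satisfies
$$d_h(x,a,b)\le\mathbb P(\omega_h=\omega)\,O_h(x\mid s,\omega)\,\mathbf 1\{s\text{ is reachable}\}.$$
Summing over $(x,a,b)$ gives $C_{\mathsf{eq}}\le SAB$. ∎

This parallels the invariance properties in Xie et al. (2023). Here the number of *latent* states also drops out, except through $\log|\mathcal M|$.

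## 4 Are Stronger Guarantees Possible?

Theorem 1 restricts the opponents and uses a model class. We show that neither restriction can simply be removed. Proofs are in Appendix B.

**Arbitrary opponents.** The cost of protection must grow linearly with the opponent's coverability, even when $C_{\mathsf{eq}}$ is constant.

**Proposition 3.** *For every $k\ge1$, there is a class of $2^k$ turn-based games with binary actions, $H=k+1$ and $C_{\mathsf{eq}}\le2$ with the following property. Any learner whose output, with probability $1/2$, secures $V^\star-1/4$ against all $\nu$ with $\mathsf{Cov}^\star(\nu)\le2^k$ needs $2^k/8-1$ episodes.*

In this class, offline data from the covering distribution reveal an equilibrium at once. Thus the existence of the distribution can substitute for access to it when the goal is the value, but not when the goal is an equilibrium. It also follows that no complexity measure that guarantees efficient equilibrium learning from a model class can be bounded by $\mathrm{poly}(C_{\mathsf{eq}},H,\log|\mathcal M|)$.

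**Value function approximation.** The single-agent theorem of Xie et al. (2023) needs only a Bellman-complete value class. For a turn-based game, call $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ *complete* if $\mathcal F_h$ contains
$$(\mathcal T_h^\pi f)(z)=\mathbb E\big[r_h+\min_bf(x_{h+1},\pi(x_{h+1}),b)\mid z_h=z\big]$$
for every $f\in\mathcal F_{h+1}$ and every map $\pi$ from states to Max's actions, where $\mathcal F_{H+1}=\{0\}$. This includes the minimax backup. With pure tie-breaking, it implies the representation assumptions of Jin et al. (2022).

**Theorem 2.** *For every $k\ge1$, there are a family of turn-based games with binary actions and $H=2k+1$, and a class $\mathcal F$ with $\log|\mathcal F|=O(H^2)$, such that:*

1. *every game in the family has $C_{\mathsf{eq}}\le4$, and $\mathcal F$ is complete for it;*
2. *estimating the value to accuracy $1/3$ with probability $2/3$ requires more than $2^{k-5}$ episodes.*

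A model tells the learner which of its optimal strategies confine the opponent. A value class need not do so. The construction hides Min's confining strategy among many strategies that every function in $\mathcal F$ rates equally.

## 5 Coverability in Every Subgame

The games in Proposition 3 contain a hard subgame that an optimal opponent never enters. It is natural to exclude this. Let $C_{\mathsf{sub}}(M)$ be the largest equilibrium coverability of any subgame, that is, of $M$ started from any state at any layer. This stronger condition makes unexploitable play subexponential, but not polynomial.

**Theorem 3.** *Consider games with at most two actions per player at each state, and let $8\le C\le2^{H/4}$.*

1. *Under Assumption 1, if $C_{\mathsf{sub}}(M^\star)\le C$, an $\varepsilon$-unexploitable strategy can be found with probability $1-\delta$ in $2^{O(\sqrt{H\log C})}\,\iota^2/\varepsilon^4$ episodes.*
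2. *There is a class with $\log_2|\mathcal M|\le H$ and $C_{\mathsf{sub}}\le C$ on which finding a $0.1$-unexploitable strategy with probability $2/3$ requires $T$ episodes with $T+1\ge c\,2^{c\sqrt{H\log C}}$. Here $c>0$ is an absolute constant.*

The proof is in Appendix C. The upper bound commits to Max's strategy one window of $w$ layers at a time. Within a window it explores uniformly, at cost $2^{O(w)}$, and it uses Lemma 3 to evaluate the positions where the window ends. Each commitment multiplies the coverability of the committed strategy by at most $C$. The total cost is $2^{O(w)}C^{O(H/w)}$, which is smallest at $w\approx\sqrt{H\log C}$.

The lower bound forces the same balance. The learner must find either a hidden forcing line of length $w$ or a hidden trap among the $C^{\Omega(H/w)}$ positions that Min can otherwise reach.

## 6 Discussion

A coverage condition anchored at an unknown equilibrium is enough to learn the value of a game online. In the terminology of Allis (1994), it allows a game to be solved *ultra-weakly*, even when solving it *weakly* takes exponentially many episodes.

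### 6.1 Related Work

**Certificates and query complexity.** The closest idea we know is the classical bound $D(f)\le C_0(f)\,C_1(f)$ on the decision-tree depth of a Boolean function (Blum and Impagliazzo, 1987; Tardos, 1989). Its proof uses the fact that certificates for opposite answers must intersect. Lemma 3 is a statistical counterpart in which certificates may involve arbitrarily many states, and those states must be reached through unknown dynamics.

Zhang and Sandholm (2020, 2021) study small subtrees that certify equilibria in extensive-form games, along with algorithms that construct them. Theorem 1 estimates the value under the promise that a small certificate, measured by coverability, exists. It does not find one.

**Online self-play.** Optimistic algorithms (Jin et al., 2022; Huang et al., 2022) and posterior sampling algorithms (Xiong et al., 2022; Qiu et al., 2023) learn equilibria under conditions on all relevant strategy pairs. The posterior sampling methods are closest to Algorithm 1, but their exploiter responds to the sampled strategy. Wang et al. (2023) learn policy-class-restricted equilibria when the single-agent problem induced by every fixed opponent is tractable. We assume structure for only one strategy per player.

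**Offline games.** Unilateral concentrability is due to Cui and Du (2022), with a concurrent linear version by Zhong et al. (2022). Chen and Zhang (2026) describe it as circular, because it refers to the equilibrium one is trying to find. Our results show that self-play overcomes this circularity for the value but not for the equilibrium.

**Lower-bound tools.** Our constructions build on the tree and combination-lock instances of Krishnamurthy et al. (2016). Theorem 2 also uses the random decoders familiar from agnostic RL (see Krishnamurthy et al., 2025).

### 6.2 Future Directions

- *Weaker representations.* Does the value become learnable if $\mathcal F$ is closed under the fixed-strategy backups of both players? Does it suffice for the model class to be correct only on the equilibrium's deviations?
- *Other structural conditions.* Lemma 3 uses the fact that coverability is inherited by submeasures. Is there an analogue of Theorem 1 when the two best-response problems at equilibrium have low Bellman rank or a low sequential extrapolation coefficient?
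- *Horizon.* We have not determined whether the factor $H^2$ in Corollary 1 is necessary.

# Appendix

In the constructions below, states are layered. A player with no stated choice has a single action, and unstated rewards are zero. A game *ends* by entering an absorbing state with no choices. A player *spells* a string by playing its bits in order.

## A Proofs from Section 3

**Proof of Proposition 1.** We use a noisy AND–OR game indexed by $c\in\{0,\dots,C\}^n$. Max picks a row $i\in[n]$, which becomes the state. Min then picks a column $j\in[C]$. The reward is Bernoulli, with mean $\frac12-3\varepsilon$ if $j=c_i$ and mean $\frac12$ otherwise.

The value is $\frac12$ ("high") if some $c_i=0$, and $\frac12-3\varepsilon$ otherwise. Pure optimal strategies have coverability $C$ for Max and $n$ for Min. An $\varepsilon$-accurate estimate decides whether the value is high.

Let $P$ be the law of the interaction when $c$ is uniform on $[C]^n$. Choose a row $i$ that is played at most $T/n$ times in expectation under $P$. Let $P_i$ be the law when $c_i$ is reset to $0$.

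Modify the learner to stop and answer "high" just before it would exceed $10T/n$ plays of row $i$. The modified learner answers "high" with probability at most $0.2$ under $P$, by Markov's inequality. It does so with probability at least $0.9$ under $P_i$. For this learner, Pinsker's inequality gives $\mathsf{KL}(P_i\|P)\ge0.98$.

The run under $P_i$ is independent of the original value of $c_i$. It therefore plays the cell $(i,c_i)$ at most $10T/(nC)$ times in expectation. Convexity and the chain rule give
$$\mathsf{KL}(P_i\|P)\le\frac{10T}{nC}\cdot\frac12\log\frac1{1-36\varepsilon^2}\le\frac{360\,T\varepsilon^2}{nC}.$$
Hence $T\ge nC/(400\varepsilon^2)$. ∎

**Proof of Proposition 2.** At each layer both players choose a bit, and the state records the bits on which they have agreed so far. For each $\theta\in\{0,1\}^H$ there are two games, $M_\theta$ and $N_\theta$.

- The first disagreement ends the game, with reward $2/3$ in $M_\theta$ and $1/3$ in $N_\theta$.
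- Agreement on the whole string $\theta$ pays $1$ in $M_\theta$ and $0$ in $N_\theta$.
- Agreement on any other whole string pays $1/2$.

The value of $M_\theta$ is $2/3$. Max secures it by spelling $\theta$, and Min enforces it by spelling any other string. A maximin strategy must spell $\theta$: if it follows some $\theta'\ne\theta$ to the end with positive probability, Min holds it below $2/3$ by spelling $\theta'$. Symmetrically, the value of $N_\theta$ is $1/3$. Spelling a fixed string has coverability at most $3$, so $C_{\mathsf{eq}}\le3$.

Let the true game be $M_{\theta^\star}$, with $\theta^\star$ uniform. The algorithm selects a consistent $M_\theta$ and spells $\theta$. By induction $N_\theta$ is also consistent, so the exploiter spells $\theta$ as well, since this is the only way to predict payoff $0$.

If $\theta\ne\theta^\star$, the reward is $1/2$, which eliminates exactly $M_\theta$ and $N_\theta$. Both values thus remain possible until $\theta^\star$ is tried. This takes $(2^H+1)/2$ episodes in expectation. ∎

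## B Proofs from Section 4

**Proof of Proposition 3.** At layer $1$, Min either *stops*, ending the game with reward $1/2$, or *enters* a binary tree. In the tree Max makes $k$ moves and receives $1$ if they spell $\theta\in\{0,1\}^k$.

Spelling $\theta$ and stopping form an equilibrium of value $1/2$, with coverabilities $2$ and $1$. The strategy $\nu$ that enters has coverability $2^k$.

Draw $\theta$ uniformly, and append to the $T$ training episodes one episode of $(\hat\pi,\nu)$. Until $\theta$ is first spelled, the interaction coincides with one in which all leaves pay zero, and that interaction is independent of $\theta$. Hence $\mathbb EJ^\star(\hat\pi,\nu)\le(T+1)2^{-k}$. The assumed guarantee makes this expectation at least $1/8$. ∎

**Proof of Theorem 2.** A game is indexed by a key $\kappa\in\{0,1\}^k$, a target $\theta\in\{0,1\}^k\cup\{\varnothing\}$, and a map $\phi:[W]\to\{0,1\}$, where $W=k^24^k$.

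- *Layers $1,\dots,k$.* Min chooses bits $b_h$. A hidden bit evolves by $s_1=1$ and $s_{h+1}=s_h\mathbf 1\{b_h=\kappa_h\}$. For $2\le h\le k$, the state is $(j,\,s_h\oplus\phi(j))$, with $j$ drawn afresh and uniformly from $[W]$. The state determines $s_h$, so the dynamics are Markov.
- *Layer $k+1$.* The state is $\mathsf{open}$ if $s_{k+1}=1$, and $\mathsf{shut}$ otherwise. From $\mathsf{shut}$, the game moves to the root of a binary tree. At $\mathsf{open}$, Min chooses between the root and an absorbing state $\mathsf{park}$.
- *Layers $k+2,\dots,2k+1$.* In the tree, Max makes $k$ moves and receives $1$ at the last layer if they spell $\theta$. The state $\mathsf{park}$ pays $\mathbf 1\{\theta\ne\varnothing\}$ at the last layer.

*Equilibrium coverability.* The value is $\mathbf 1\{\theta\ne\varnothing\}$, and every strategy of Min is minimax. If Min spells $\kappa$ and parks, Max never moves, so this strategy has coverability $1$.

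Spelling $\theta$ is maximin for Max; if $\theta=\varnothing$, any fixed string is. This strategy has coverability at most $4$. Indeed, at layers $2,\dots,k$ each of the $4W$ state-action pairs has probability at most $1/W$, and at every other layer at most three pairs are reachable.

*Completeness.* We define $\mathcal F$ independently of $(\kappa,\theta,\phi)$.

- For $h\ge k+2$, the class $\mathcal F_h$ consists of the $\{0,1\}$-valued functions that are nonzero on at most one node-action pair of the tree, and that equal $1$ at $\mathsf{park}$ whenever there is such a pair.
- The class $\mathcal F_{k+1}$ consists of the functions that assign $u$ to both moves to the root and $v$ to parking, where $u,v\in\{0,1\}$ and $u\le v$.
- For $h\le k$, the class $\mathcal F_h$ consists of the constants $0$ and $1$.

Each $\mathcal F_h$ has at most $2^k+2$ elements, and the last-layer reward lies in $\mathcal F_H$. In the tree, $\mathcal T_h^\pi$ maps an indicator either to the indicator of the preceding edge or to zero, and it preserves the value at $\mathsf{park}$. This proves closure for $h\ge k+1$.

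A function in $\mathcal F_{k+1}$ has value $\min\{u,v\}=u$ at $\mathsf{open}$ and value $u$ at $\mathsf{shut}$. Its backup is therefore constant. Constants are preserved at the earlier layers.

*Lower bound.* Draw $\kappa$ and $\phi$ uniformly. Let $P_0$ be the law of the transcript when $\theta=\varnothing$, and $P_1$ its law when $\theta$ is uniform on $\{0,1\}^k$. Let $Q$ be its law in a reference environment in which the states at layers $2,\dots,k$ are independent and uniform, layer $k+1$ is always $\mathsf{shut}$, and all rewards are zero.

Call a transcript *good* for $(\kappa,\theta)$ if no index $j$ repeats, Min never spells $\kappa$, and Max never spells $\theta$. Distinct indices use independent uniform bits of $\phi$. After averaging over $\phi$, a good transcript thus has the same probability in the real game as under $Q$.

Under $Q$, the transcript is independent of $(\kappa,\theta)$. So for $T\le2^{k-5}$ and $i\in\{0,1\}$,
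$$\mathsf{TV}(P_i,Q)\le\frac{(kT)^2}{2W}+\frac{2T}{2^k}<\frac16.$$
Hence $\mathsf{TV}(P_0,P_1)<1/3$. A successful estimator would give $\mathsf{TV}(P_0,P_1)\ge1/3$. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 3: Upper Bound

Discard all models with $C_{\mathsf{sub}}>C$. For each remaining $M$ and each state $x$, with its layer understood, let $V^M(x)$ be the value of the subgame at $x$. Fix an equilibrium $(\pi_{M,x},\nu_{M,x})$ of this subgame in which both strategies have coverability at most $C$. Values after layer $H$ are zero.

Let $w=\lceil\sqrt{H\log_2C}\rceil$. Split the layers into $n=\lceil H/w\rceil$ consecutive windows of length at most $w$. Set $\gamma=\varepsilon/2^{n+2}$ and $\gamma_j=2^{j-1}\gamma$, and define $\alpha$ by
$$192\cdot4^wH\sqrt{C\alpha}=\gamma^2C^{-n}.\tag{7}$$

**Window games.** Let $x$ be a state at the start of a window, and let $\sigma$ be a strategy pair for that window. Write $W_x^{M,\sigma}$ for the law of the window's trajectory, including the state $y$ that follows it. Let $G_x^M(\sigma)$ be the expectation, under this law, of the window's total reward plus $V^M(y)$.

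By dynamic programming, the game with payoff $G_x^M$ has value $V^M(x)$. The restriction of $\pi_{M,x}$ to the window is maximin for this game, because Min may continue optimally from $y$. Define
$$\psi_x(M,N)=\sup_\sigma\max\big\{\mathsf{TV}(W_x^{M,\sigma},W_x^{N,\sigma}),\ |G_x^M(\sigma)-G_x^N(\sigma)|\big\}\in[0,1].$$
This is a pseudometric on models, and $|V^M(x)-V^N(x)|\le\psi_x(M,N)$. Therefore, for every window strategy $\nu$,
$$G_x^\star(\pi_{M,x},\nu)\ge V^\star(x)-2\psi_x(M,M^\star).\tag{8}$$

**The committed strategy.** We choose models $M_1,\dots,M_n$ in order. On entering window $j$ at state $x$, the output strategy $\hat\pi$ follows $\pi_{M_j,x}$ for that window.

Suppose $M_1,\dots,M_{j-1}$ have been chosen. The *hybrid game* uses the kernels of $M_i$ in each window $i<j$, and it is known to the learner. Let $\hat d^\nu$ and $d^\nu$ be the laws of the first state of window $j$ under $(\hat\pi,\nu)$, in the hybrid game and the true game respectively. We maintain two invariants:

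- **(a)** $\sum_x\sup_\nu\hat d^\nu(x)\le C^{j-1}$.
- **(b)** For every $\nu$, the hybrid and true laws of the history up to the first state of window $j$ are within total variation distance $\gamma_j-\gamma$.

Both hold for $j=1$. Define the known pseudometric
$$\rho_j(M,N)=\max_\nu\sum_x\hat d^\nu(x)\,\psi_x(M,N),$$
and let $\nu^{M,N}$ be a maximizer. We show below how to find $M_j$ with
$$\rho_j(M_j,M^\star)\le\gamma_j.\tag{9}$$

Given (9), the distance in (b) grows by at most $\gamma_j$ across window $j$. It is then at most $2\gamma_j-\gamma=\gamma_{j+1}-\gamma$, so (b) persists.

For (a), let $m_x(y)$ be the largest probability with which Min can reach $y$ from $x$ against $\pi_{M_j,x}$ in $M_j$. Then $\sum_ym_x(y)\le C$. The hybrid law of $y$ is at most $\sum_x\sup_\nu\hat d^\nu(x)\,m_x(y)$, so (a) persists.

Finally, fix any $\nu$ and telescope (8) over the windows in the true game. By (9) and (b), the true expectation of $\psi_x(M_j,M^\star)$ at the start of window $j$ is at most $2\gamma_j$. Hence
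$$V^\star-J^\star(\hat\pi,\nu)\le4\sum_{j=1}^n\gamma_j\le\varepsilon.$$

**Finding $M_j$.** Maintain a set $\mathcal S$ of models, initially all the remaining ones, and let
$$E=\{(M,N)\in\mathcal S^2:\rho_j(M,N)>\gamma_j\}.$$
If $E$ is empty and $M^\star\in\mathcal S$, any member of $\mathcal S$ satisfies (9).

Otherwise, $E$ is symmetric, so the uniform distribution on $E$ has two equal marginals, which we call $p$. An episode of the *experiment for $E$* has three parts, with all draws independent.

1. Draw $(M,N)$ uniformly from $E$, and play $(\hat\pi,\nu^{M,N})$ up to window $j$.
2. Play uniformly random actions during window $j$, arriving at a state $y$.
3. Draw $M',N'\sim p$, and play $(\pi_{M',y},\nu_{N',y})$ to the end.

Let $D_E(M)$ be the squared Hellinger distance between the laws of this episode under $M$ and under $M^\star$.

A *round* runs $\lceil2\beta/\alpha\rceil$ such episodes. It then deletes from $\mathcal S$ every model whose log-likelihood on these episodes is more than $\beta$ below the maximum over $\mathcal S$. We allow at most $R=\lfloor2\log_2|\mathcal M|\rfloor+1$ rounds per window, and set $\beta=\log(2nR|\mathcal M|/\delta)$.

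Consider a round with $m$ episodes $\tau_1,\dots,\tau_m$. By Markov's inequality and a union bound, with probability at least $1-\delta/(nR)$, every $M$ satisfies
$$\prod_i\frac{L^M(\tau_i)}{L^\star(\tau_i)}\le e^\beta\qquad\text{and}\qquad\prod_i\sqrt{\frac{L^M(\tau_i)}{L^\star(\tau_i)}}\le e^{\beta-mD_E(M)}.$$
Assume these bounds hold in all rounds. The first shows that $M^\star$ is never deleted. For a surviving model, the second product is at least $e^{-\beta/2}$, so $D_E(M)\le\alpha$.

**Each round removes more than half of $E$.** Suppose instead that the set $E'$ of surviving pairs has $|E'|\ge|E|/2$.

An experiment is a mixture indexed by three independent uniform pairs. By (1), its squared Hellinger distance is the corresponding average of nonnegative terms. Hence $D_{E'}(M)\le8D_E(M)\le8\alpha$ for every surviving $M$.

From now on we analyze the experiment for $E'$. Let $p$ be its marginal on models. Let $\lambda$ and $\lambda'$ be the true laws of the states $x$ and $y$ at the two ends of window $j$.

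*Step 1: Values at the end of the window.* Let $M,N\sim p$ be independent. Let $D_y(M)$ be the squared Hellinger distance between $M$ and $M^\star$ for part 3 of the experiment, started at $y$. In the subgame at $y$,
$$V^M(y)-V^N(y)\le J^M(\pi_{M,y},\nu_{N,y})-J^N(\pi_{M,y},\nu_{N,y}).$$
The left side has a symmetric distribution, so its expected absolute value is twice its expected positive part. Lemma 3 therefore gives
$$\mathbb E|V^M(y)-V^N(y)|\le4H\sqrt{8C\,\mathbb E_pD_y}.$$
Lemma 2 gives $\mathbb E_{y\sim\lambda'}D_y(M)\le32\alpha$. By Jensen's inequality,
$$\mathbb E_{y\sim\lambda'}\mathbb E|V^M(y)-V^N(y)|\le64H\sqrt{C\alpha}.$$
For the last window, the left side is zero.

*Step 2: The window itself.* Let $t_x(M)=\mathsf{TV}(W_x^{M,\mathrm{unif}},W_x^{\star,\mathrm{unif}})$. Lemma 2 gives $\mathbb E_{x\sim\lambda}t_x(M)\le8\sqrt\alpha$.

On any window trajectory, the product of the action probabilities under any $\sigma$ is at most $4^w$ times that under uniform play. The window's reward plus $V^M(y)$ lies in $[0,2]$. Comparing both models with the true window law thus gives
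$$\psi_x(M,N)\le4^w\Big(2t_x(M)+2t_x(N)+\mathbb E_{y\sim W_x^{\star,\mathrm{unif}}}|V^M(y)-V^N(y)|\Big).$$
So $\mathbb E_{x\sim\lambda}\mathbb E\psi_x(M,N)\le96\cdot4^wH\sqrt{C\alpha}$ for independent $M,N\sim p$.

Now let $(M,N)$ be uniform on $E'$. The triangle inequality through a third, independent draw from $p$, together with (7), yields
$$\mathbb E_{x\sim\lambda}\,\mathbb E_{(M,N)\sim E'}\,\psi_x(M,N)\le\gamma^2C^{-n}.\tag{10}$$

*Step 3: Reaching the window.* For $(M,N)$ uniform on $E'$, set $e=\min\{\hat d^{\nu^{M,N}},d^{\nu^{M,N}}\}$. Then $e\le\sup_\nu\hat d^\nu$ and $\mathbb Ee\le\lambda$. By (b), the difference $\hat d^{\nu^{M,N}}-e$ has mass at most $\gamma_j-\gamma$. Using Lemma 1 with (a), the bound $\psi_x^2\le\psi_x$, and (10), we obtain
$$\gamma_j<\mathbb E\rho_j(M,N)\le(\gamma_j-\gamma)+\sqrt{C^{j-1}\gamma^2C^{-n}}\le\gamma_j.$$
This is a contradiction. Thus $E$ is empty after at most $R$ rounds, which establishes (9).

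**Sample size.** The algorithm uses at most $nR\lceil2\beta/\alpha\rceil$ episodes, where $1/\alpha=O(16^{w+n}H^2C^{2n+1}/\varepsilon^4)$. Since $1\le\log_2C\le H$, each of $w$, $n\log C$ and $\log H$ is $O(\sqrt{H\log C})$. This gives the stated bound. ∎

### C.2 Proof of Theorem 3: Lower Bound

Set $m=\lfloor\log_2C\rfloor-2$, $n=\lfloor\sqrt{(H-1)/(2m)}\rfloor$ and $w=nm$. The assumptions on $C$ give $m,n\ge1$, $n(w+m)+1\le H$, and $w=\Omega(\sqrt{H\log C})$.

A game is indexed by $\theta,s\in\{0,1\}^w$ and $\beta\in\{0,1\}$, so $\log_2|\mathcal M|=2w+1\le H$. The state contains a register, initially empty. Play passes through $n$ blocks, each with two phases.

- *Lock phase ($w$ steps).* Max spells a string, which the state records. At each step, Min simultaneously chooses whether to resign. If Min resigns, or if the completed string is $\theta$, the game enters an absorbing state $\mathsf{win}$. Otherwise the string is erased at the end of the phase.
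- *Writing phase ($m$ steps).* Min appends $m$ bits to the register.

After the blocks there is one final step, in which $\mathsf{win}$ pays $1$. In any other state, Max chooses a bit $a$ and receives $1$, unless the register equals $s$ and $a=\beta$. Any remaining layers are idle.

*Coverability of the subgames.* Subgames that start after the final step are trivial. Every other subgame has value $1$, so all of Min's strategies are minimax. The strategy that writes zeros and resigns whenever possible has coverability at most $2$.

Max secures $1$ by playing the bits of $\theta$ in every lock phase and choosing $a=1-\beta$. From any starting state, this allows at most one writing phase before $\mathsf{win}$ or the final step. Each layer then has at most $2^m$ reachable states other than $\mathsf{win}$, each with at most two actions for Min. The coverability is at most $2^{m+1}+1\le C$.

*Lower bound.* Draw $\theta$, $s$ and $\beta$ uniformly. Let $\nu_s$ be the strategy that never resigns and writes $s$. Append one episode of $(\hat\pi,\nu_s)$ to the $T$ training episodes.

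Couple this interaction with one in a reference game in which no string opens the lock and the final reward is always $1$. The two interactions agree up to the last action of the appended episode, unless one of the following occurs in the reference interaction:

- some lock phase spells $\theta$;
- some training episode writes $s$.

The reference interaction is independent of $(\theta,\beta)$, and its training part is also independent of $s$. These events therefore have total probability at most $(T+1)(n+1)2^{-w}$. The last action of the reference interaction equals $\beta$ with probability $1/2$. Hence
$$\mathbb EJ^\star(\hat\pi,\nu_s)\le\tfrac12+(T+1)(n+1)2^{-w}.$$
A successful learner makes the left side at least $0.6$. Since $n\le w$, we conclude that $T+1\ge2^w/(10(w+1))$, which proves the claim. ∎
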